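# SDDs Can Be Exponentially More Concise Than Syntactic Read-$k$-Times Branching Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Beame and Liew showed that an SDD of size $s$ yields a deterministic protocol of $O(\log^2 s)$ bits across each cut of its vtree. We show that protocols for the separate cuts cannot in general be combined efficiently. We construct explicit $n$-variable functions with compressed SDDs of size $O(n^{1.3})$ for which any protocol run on a whole vtree must send $n^{1/41}$ bits over some edge, whichever vtree is used. Every syntactic read-$k$-times branching program for these functions, even a randomized one with error $1/3$, has size at least $2^{n^{1/41}/3^k}$. The functions and their negations also have polynomial-size unambiguous OR-OBDDs, so $\mathsf{NP}\cap\mathsf{coNP}\not\subseteq\mathsf{BPP}$ for syntactic read-$k$-times programs whenever $k\le(\log n)/100$. The main tool is a lifting theorem from randomized communication complexity to read-$k$-times size.

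## 1 Introduction

Knowledge compilation makes weighted model counting tractable by first translating a predicate into a restricted circuit or diagram. Sentential Decision Diagrams (SDDs) [Darwiche, 2011] are a widely used target. They extend OBDDs by replacing the variable order with a binary tree of variables, called a vtree.

Beame and Liew [2015] bounded the power of SDDs using communication complexity. Cutting a vtree edge divides the variables between two players. An SDD of size $s$ gives these players an unambiguous protocol of $\log s$ bits, and hence, by a theorem of Yannakakis [1991], a deterministic protocol of $(\log s+1)^2$ bits. At any one cut, then, the nondeterminism of an SDD can be removed at quasipolynomial cost. Beame and Liew asked whether SDDs have a quasipolynomial simulation by OBDDs, and related this to whether their protocols can be made one-way.

The answer is no [Bova, 2016], even for FBDDs [Bollig and Buttkus, 2019]. However, the standard examples behind these results, such as the hidden weighted bit and weighted sum functions, become easy if the input may be read twice. They leave open the two-way form of the question, which is the form that the protocols of Beame and Liew suggest. Can an SDD be evaluated deterministically, at quasipolynomial cost, if information may travel in both directions and variables may be read several times?

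We rule out two such simulations. The first is by *vtree protocols*, in which processors at all vertices of a vtree exchange messages along its edges. The second is by syntactic read-$k$-times branching programs, which need not follow any vtree or variable order.

**Theorem 1.1.** *For infinitely many $n$ there are an explicit function $F:\{0,1\}^n\to\{0,1\}$ and a vtree $\mathbf t$ with the following properties.*

1. *$F$ has a compressed SDD of size $O(n^{1.3})$ respecting $\mathbf t$. Both $F$ and $\neg F$ have unambiguous OR-OBDDs of size $O(n^{1.8})$ with a common variable order.*
2. *Across each cut of $\mathbf t$, one player can learn $F$ by a deterministic protocol with two messages and $O(\log n)$ bits.*
3. *Every vtree protocol for $F$, on any vtree, has congestion at least $n^{1/41}$.*
4. *For every $k\ge1$, every syntactic read-$k$-times branching program for $F$ has size at least $2^{n^{1/41}/3^k}$.*

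*Parts 3 and 4 hold even with randomization and error $1/3$.*

For $k\le(\log n)/100$, the bound in part 4 is at least $2^{n^{1/120}}$. In this range, therefore, $\mathsf P\ne\mathsf{NP}\cap\mathsf{coNP}$ and indeed $\mathsf{NP}\cap\mathsf{coNP}\not\subseteq\mathsf{BPP}$ for polynomial-size syntactic read-$k$-times programs. To our knowledge, neither separation was known for any $k\ge2$.

The usual rectangle-cover bounds for read-$k$-times programs also hold for nondeterministic programs, so by part 1 they cannot prove part 4. We instead turn a program into a two-party protocol. The protocol is long, because the players announce every variable that the program reads. However, they repeatedly forget some of these values and sample them again. This keeps the information revealed about their inputs small, and the protocol can then be compressed.

**Related work:** The closest results on SDDs are those of Bollig and Buttkus [2019]. Besides the separation from FBDDs, they show that polynomial-size SDDs are strictly more powerful than polynomial-size $k$-OBDDs for constant $k$. These are the read-$k$-times programs that make $k$ passes in one fixed order. In contrast to SDDs, tree decision diagrams do have a quasipolynomial simulation by OBDDs [Berkholz et al., 2026]. Vinall-Smeeth [2024] used a communication gap at a single cut to separate structured d-DNNFs from SDDs.

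Jukna et al. [1999] separated $\mathsf P$ from $\mathsf{NP}\cap\mathsf{coNP}$ for read-once programs, and Sauerhoff [2003] extended this to bounded-error randomized read-once programs. For $k=1$ his bound is quantitatively stronger than ours. He also proved a randomized read-$k$-times lower bound for triangle detection, but it requires small error, and the negation of that function is hard for nondeterministic read-once programs.

Our division of programs into segments follows Borodin et al. [1993], and random colorings of segments are standard in this area (see Beame et al. [2001]). The six-variable function underlying $F$ is due to Abbott et al. [2025], who derived it from the Lugano process (see Baumeler and Wolf [2016]) and iterated it to obtain a query complexity separation.

**Roadmap:** Section 2 collects definitions and the four known theorems that we use. Section 3 relates read-$k$-times programs and vtree protocols to two-party communication. Section 4 constructs $F$ and proves parts 1 and 2 of Theorem 1.1, and Section 5 proves parts 3 and 4.

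## 2 Background and Definitions

Logarithms are to base 2.

**Definition 2.1.** A *vtree* is a full binary tree with one leaf for each variable. An *SDD* respecting it is a constant, a literal if the vtree is a single leaf, or a set of pairs $\{(p_1,s_1),\dots,(p_t,s_t)\}$ representing $\bigvee_i p_i\wedge s_i$. In the last case, the *primes* $p_i$ are SDDs respecting the left subtree, the *subs* $s_i$ are SDDs respecting the right subtree, and every assignment satisfies exactly one prime. The SDD is *compressed* if the subs within each such set compute distinct functions. Its size counts sets, pairs and terminals, with shared parts counted once.

**Definition 2.2.** A *branching program* is a directed acyclic graph with a start node and two sinks, labeled 0 and 1. Every other node tests a variable and has one out-edge for each value. Its size is its number of nodes. It is *(syntactic) read-$k$-times* if no directed path, consistent or not, tests any variable more than $k$ times. A *randomized* program of size $s$ is a distribution over such programs of size at most $s$ that is correct on each input with probability at least $2/3$.

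An OBDD is a read-once program with a fixed variable order, and a $k$-OBDD consists of $k$ OBDD layers with the same order. An *OR-OBDD* may also contain nondeterministic branching nodes. It is *unambiguous* if each input has at most one accepting path.

**Definition 2.3.** A *vtree protocol* has a processor at each vertex of a vtree and a token that starts at the root. The processor holding the token either halts with an output or passes the token to a neighbor along with a nonempty message. Its action depends only on the messages it has sent and received, on shared random bits and, at a leaf, on the value of its variable. The output must be correct with probability at least $2/3$. The *congestion* is the maximum, over edges and executions, of the total number of bits sent over the edge.

Write $R(f)$ for public-coin randomized communication complexity and $R^{\rm dt}(G)$ for randomized decision tree complexity, both with error $1/3$. The *external information* of a two-party protocol under an input distribution $\nu$ is $I(U;\Pi\mid\text{public coins})$, where $U\sim\nu$ is the pair of inputs and $\Pi$ is the transcript.

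**Theorem 2.4** [Barak et al., 2013]. *Fix $\delta>0$. Suppose a protocol with public and private coins sends at most $N$ bits and has external information at most $I$ under $\nu$. Then there is a protocol sending $(I+1)\,\mathrm{polylog}(N)$ bits whose error under $\nu$ is larger by at most $\delta$.*

Let $\mathrm{IP}_b$ be the inner product modulo 2 of two $b$-bit strings. In $G\circ\mathrm{IP}_b$, each input of $G$ is the inner product of a separate pair of strings, one held by each player.

**Theorem 2.5** [Chattopadhyay et al., 2021]. *There is a constant $c_0$ such that, for all $N\ge2$, all $G:\{0,1\}^N\to\{0,1\}$ and $b=\lceil c_0\log N\rceil$, we have $R^{\rm dt}(G)=O(R(G\circ\mathrm{IP}_b)+1)$.*

**Theorem 2.6** [Kothari et al., 2015]. *The $h$-fold iterate of Savický's function $y(x_1\vee x_2\vee x_3)\vee x_1x_2x_3$, on $4^h$ variables, has randomized decision tree complexity $\Omega(3.2^h)$.*

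We also use the following form of Janson's lower tail inequality.

**Theorem 2.7** [Janson, 1990]. *Mark the elements of a finite set independently at random. Let $J_1,\dots,J_m$ be subsets, each meeting at most $D\ge1$ members of the list, itself included. If $N$ counts the $J_i$ all of whose elements are marked, then $\Pr[N\le \mathbb EN/2]\le\exp(-\mathbb EN/(8D))$.*

## 3 Read-$k$-Times Programs and Communication Complexity

A branching program need not respect any given partition of its variables. In this section we encode a communication problem so that every program for the encoded function nevertheless yields a protocol for the original problem.

### 3.1 Encoding the Inputs

**Definition 3.1.** Let $M\ge2$. A matrix $\Lambda\in\mathbb F_2^{M\times m}$ has *bias* at most $\varepsilon$ if
$$\bigl|\mathbb E_{j\in[m]}(-1)^{(y^{\mathsf T}\Lambda)_j}\bigr|\le\varepsilon\qquad\text{for every nonzero }y\in\mathbb F_2^M .$$
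It is *$k$-good* if it has bias at most $3^{-k}/4$ and $m\ge 8k3^k\log M$.

Let $f(u_1,\dots,u_L;v_1,\dots,v_L)$ be a two-party function with $u_j,v_j\in\mathbb F_2^M$. Its *encoding* is
$$f^\Lambda(A_1,\dots,A_L,B_1,\dots,B_L)=f(\Lambda A_1,\dots,\Lambda A_L;\ \Lambda B_1,\dots,\Lambda B_L).$$
Each $A_j$ and $B_j$ is a *table* of $m$ Boolean variables. We write $\mathbf A$ and $\mathbf B$ for the sets of variables in Alice's and Bob's tables.

Throughout this section $\Lambda$ is $k$-good, $n=2Lm$, and
$$\ell=\left\lfloor\frac{m}{8k3^k\log M}\right\rfloor\ \ge\ \frac{m}{16k3^k\log M}.$$
Since its bias is less than 1, $\Lambda$ has rank $M$. Also $k\le\log n$.

For a subset $Z$ of a table, let $d(Z)$ be $M$ minus the rank of the corresponding columns of $\Lambda$. For a set $K$ of variables, put
$$\operatorname{Def}(K)=\sum_{\text{tables }T}d(T\setminus K).$$

**Proposition 3.2.** *Every subset $Z$ of a table satisfies $|Z|/m\le 2^{-d(Z)}+3^{-k}/4$.*

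*Proof.* The vectors orthogonal to all columns in $Z$ form a space $H$ of dimension $d(Z)$. The fraction of columns orthogonal to $H$ is at least $|Z|/m$, and it equals $\mathbb E_{y\in H}\mathbb E_j(-1)^{(y^{\mathsf T}\Lambda)_j}$. The vector $y=0$ contributes $2^{-d(Z)}$, and the others together contribute at most the bias. ∎

Given sets of variables $Y_1,\dots,Y_r$ and a *coloring* $\gamma\in\{\mathsf A,\mathsf B,*\}^r$, define the *kept sets*
$$K_i=\begin{cases}Y_i\setminus\mathbf A&\text{if }\gamma_i=\mathsf A,\\ Y_i\setminus\mathbf B&\text{if }\gamma_i=\mathsf B,\\ Y_i&\text{if }\gamma_i=*,\end{cases}\qquad\qquad K=\bigcup_i K_i .$$

**Lemma 3.3.** *Suppose that every $Y_i$ has size at most $\ell$ and that every variable lies in at most $k$ of the $Y_i$. For a uniformly random coloring, $\mathbb E\operatorname{Def}(K)\le 2L(2k+3)$.*

*Proof.* Consider a table $T$ of Alice's; the argument for Bob is symmetric. For $\xi\in T$ let $J_\xi=\{i:\xi\in Y_i\}$. Then $\xi\notin K$ exactly when all indices in $J_\xi$ have color $\mathsf A$, which has probability at least $3^{-k}$. Each $J_\xi$ meets $J_{\xi'}$ for at most $k\ell$ variables $\xi'$. By Theorem 2.7,
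$$\Pr\bigl[\,|T\setminus K|\le 3^{-k}m/2\,\bigr]\le\exp\Bigl(-\frac{m}{8k\ell3^k}\Bigr)\le\frac1M .$$
Outside this event, Proposition 3.2 gives $2^{-d(T\setminus K)}\ge3^{-k}/4$, and so $d(T\setminus K)\le2k+2$. Since $d(T\setminus K)\le M$ always, its expectation is at most $2k+3$. Summing over the $2L$ tables proves the lemma. ∎

### 3.2 Dividing a Program into Segments

Fix a deterministic read-$k$-times program $P$ of size at most $s$. If node $w'$ is reachable from node $w$, let $X(w,w')$ be the set of variables tested on some path from $w$ to $w'$, not counting the test at $w'$.

An edge $e=(p,p')$ is an *exit* of a non-sink node $w$ if $p$ is reachable from $w$, $|X(w,p)|<\ell$, and either $p'$ is a sink or $|X(w,p')|\ge\ell$. Its *scope* $Y(w,e)$ consists of $X(w,p)$ and the variable tested at $p$. Along a path from $w$, the set $X(w,\cdot)$ starts empty and only grows. Hence every path from $w$ to a sink contains exactly one exit of $w$. We give each sink a single *blank* exit, which has empty scope and stays at that sink.

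Let $r=\lfloor kn/\ell\rfloor+1$, so that
$$r\le 1+32k^23^kL\log M. \tag{1}$$
On input $x$, let $w_0$ be the start node, let $e_i$ be the exit of $w_{i-1}$ taken by the computation, and let $w_i$ be its endpoint. We call $(e_1,\dots,e_r)$ the *trace* of $x$ and write $Y_i=Y(w_{i-1},e_i)$.

**Proposition 3.4.**

*(a) Whether the computation started at $w$ takes the exit $e$ depends only on the variables in $Y(w,e)$.*

*(b) In every trace, $|Y_i|\le\ell$ for all $i$, each variable lies in at most $k$ of the $Y_i$, and $w_r$ is a sink.*

*Proof.* Every path from $w$ that ends with $e$ tests only variables in $Y(w,e)$, which gives (a). The bound $|Y_i|\le\ell$ holds by definition.

If a variable belonged to $k+1$ of the sets $X(w_{i-1},w_i)$, concatenating suitable paths would give a path that tests it $k+1$ times. So it belongs to at most $k$ of these sets, and hence to at most $k$ of their subsets $Y_i$. Finally, if $w_r$ were not a sink, all $r$ sets $X(w_{i-1},w_i)$ would have size at least $\ell$. This would give $r\ell\le kn$, contrary to the choice of $r$. ∎

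For a fixed coloring $\gamma$, define the *record* of $x$ after $i$ segments to be
$$\rho_i(x)=(e_1,x|_{K_1},\dots,e_i,x|_{K_i}),$$
where the $K_j$ are the kept sets of the scopes in the trace of $x$.

**Proposition 3.5.** *For a fixed coloring, the inputs having a given record form a rectangle with respect to $(\mathbf A,\mathbf B)$.*

*Proof.* The record determines $w_{j-1}$, $Y_j$ and $K_j$ for every $j\le i$. An input has this record exactly when, for each $j\le i$, it has the recorded values on $K_j$ and its computation from $w_{j-1}$ takes $e_j$. Given the values on $K_j$, the latter condition depends only on $Y_j\setminus K_j$, and these variables all belong to one player. Thus each $j$ defines a rectangle, and an intersection of rectangles is a rectangle. ∎

### 3.3 A Protocol That Forgets

Given their inputs $U=(u,v)$, let $\Phi(U)$ be the set of assignments to the tables that $\Lambda$ maps to $U$. It is a nonempty rectangle, and each player knows their own side of it.

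The players choose a uniform coloring $\Gamma$ with public coins and start with the empty record $\rho_0$. Round $i=1,\dots,r$ has three steps.

1. Using fresh private coins, they sample $x^{(i)}$ uniformly from $\{x\in\Phi(U):\rho_{i-1}(x)=\rho_{i-1}\}$. By Proposition 3.5 this set is a rectangle, so each player can sample their part without communication.
2. They run $P$ on $x^{(i)}$ from $w_{i-1}$ until it takes an exit $e_i$. The owner of each tested variable announces its value. They then announce the remaining values on $Y_i$.
3. They set $\rho_i=\rho_i(x^{(i)})$, which both can now compute.

The set in step 1 is never empty, since for $i>1$ it contains $x^{(i-1)}$. At the end the players output the label of $w_r$. They send at most $(k+1)\ell r\le(k+1)^2n$ bits.

Conditioned on $U$ and $\Gamma$, each $x^{(i)}$ is uniform on $\Phi(U)$. This is clear for $i=1$, and it is preserved because $x^{(i)}$ is obtained by resampling $x^{(i-1)}$ conditionally on its record. The output is $P(x^{(r)})$, the value of $P$ on a uniform element of $\Phi(U)$.

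**Lemma 3.6.** *Under every distribution of $U$, this protocol has external information $O(k^23^kL\log M\log s)$.*

*Proof.* Let $V_i=(e_i,x^{(i)}|_{Y_i})$. The transcript and the sequence $V_1,\dots,V_r$ determine each other. We first compare the information in the transcript with that in the final record, and then bound the latter.

The record $\rho_{i-1}$ is a function of $(V_{<i},\Gamma)$. Because the sampling uses fresh coins, $V_i$ is independent of $V_{<i}$ given $(U,\rho_{i-1},\Gamma)$. Therefore
$$
\begin{aligned}
I(U;V_i\mid V_{<i},\Gamma)&=H(V_i\mid V_{<i},\Gamma)-H(V_i\mid U,\rho_{i-1},\Gamma)\\
&\le I(U;V_i\mid\rho_{i-1},\Gamma).
\end{aligned}
$$
Put $a_i(\gamma)=I(U;V_i\mid\rho_{i-1},\Gamma=\gamma)$. The color $\gamma_i$ is first used in step 3 of round $i$, so $a_i(\gamma)$ depends only on $\gamma_1,\dots,\gamma_{i-1}$. When $\gamma_i=*$, we have $\rho_i=(\rho_{i-1},V_i)$. It follows that
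$$\mathbb E\,a_i(\Gamma)=3\,\mathbb E\bigl[a_i(\Gamma)\mathbf 1_{\Gamma_i=*}\bigr]\le 3\,I(U;\rho_i\mid\rho_{i-1},\Gamma).$$
Each record extends the previous one, so summing over $i$ and using the chain rule gives
$$I(U;V_1,\dots,V_r\mid\Gamma)\le3\,I(U;\rho_r\mid\Gamma). \tag{2}$$

For a fixed coloring $\gamma$, a final record $\rho$ is specified by a trace, which determines $K$, and an assignment to $K$. There are at most $(2s)^r$ traces. Hence the numbers
$$Q_\gamma(\rho)=(2s)^{-r}2^{-|K|}$$
sum to at most 1 over all possible final records.

In a uniform element of $\Phi(U)$ the tables are independent, and each is uniform on an affine space of size $2^{m-M}$. At most $2^{|T\setminus K|-M+d(T\setminus K)}$ points of the space for table $T$ have prescribed values on $T\cap K$. Multiplying the resulting probabilities over all tables gives
$$\Pr[\rho_r=\rho\mid U,\Gamma=\gamma]\le2^{-|K|+\operatorname{Def}(K)}.$$
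By nonnegativity of relative entropy,
$$I(U;\rho_r\mid\Gamma)\le\mathbb E\log\frac{\Pr[\rho_r\mid U,\Gamma]}{Q_\Gamma(\rho_r)}\le r\log(2s)+\mathbb E\operatorname{Def}(K).$$

The distribution of $x^{(r)}$ is the same for every value of $\Gamma$, so its trace is independent of $\Gamma$. Conditioning on this trace, Proposition 3.4(b) and Lemma 3.3 give $\mathbb E\operatorname{Def}(K)\le2L(2k+3)$. The lemma now follows from (1) and (2). ∎

**Theorem 3.7.** *Let $\Lambda$ be $k$-good. If $f^\Lambda$ has a randomized syntactic read-$k$-times program of size $s$, then*
$$R(f)\le 3^k\,L\,(\log s)\,(\log n)^{O(1)},$$
*where the implied constant is absolute.*

*Proof.* The players draw $P$ with public coins and run the protocol above. Given $U$, the assignment $x^{(r)}$ is uniform on $\Phi(U)$ whichever $P$ is drawn. Since $f^\Lambda$ equals $f(U)$ throughout $\Phi(U)$, the error is at most $1/3$.

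Lemma 3.6 holds for each $P$, and so it holds on average over $P$. For any input distribution, Theorem 2.4 therefore gives a protocol with error at most $2/5$ and communication
$$O(k^23^kL\log M\log s)\cdot\mathrm{polylog}\bigl((k+1)^2n\bigr).$$
By the minimax theorem, the same bound holds for a public-coin protocol with error $2/5$ on every input. A constant number of repetitions reduces the error to $1/3$. The stated bound follows from $k\le\log n$ and $M\le n$. ∎

### 3.4 Vtree Protocols

For vtree protocols, no resampling or compression is needed.

**Theorem 3.8.** *Let $\Lambda$ be $1$-good. Suppose $f^\Lambda$ has a vtree protocol of congestion $C\ge1$, on a vtree that may have extra leaves holding constants. Then $R(f)=O(CL\log^2n)$.*

*Proof.* Take $k=1$ in the definition of $\ell$. We first split the vtree into components. While the component of the root has more than $\ell$ variables, choose a lowest vertex in it that has at least $\ell/2$ of those variables in its subtree, and cut the edge to its parent. The component cut off has at most $\ell$ variables. After at most $2n/\ell=O(L\log M)$ cuts, the components have disjoint variable sets $Y_i$ of size at most $\ell$. By Lemma 3.3 we may fix a coloring of them with $\operatorname{Def}(K)\le10L$.

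For each table $T$, fix a set $S_T\subseteq T\cap K$ of size $d(T\setminus K)$ such that the columns in $(T\setminus K)\cup S_T$ span $\mathbb F_2^M$. The players choose preimages of their inputs supported on these columns and announce the values on the sets $S_T$. This costs at most $10L$ bits and makes all values on $K$ public.

Alice now knows every variable in the components colored $\mathsf A$, and Bob knows every variable in the other components. Each simulates their own components, forwarding any message that crosses a cut edge together with its length and the name of the edge. This costs $O(C\log n)$ bits per cut edge. The player simulating the processor that halts announces the output. ∎

## 4 A Function with Small SDDs

To apply Section 3, we need $R(f)$ to be much larger than the number of tables. To keep the SDD small, we arrange that each input has a unique certificate that uses just one decoded bit from each table.

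### 4.1 The Construction

Take indices in $[3]$ cyclically. For $c\in\{0,1\}^3$, let $\beta_i(c)=\neg c_{i+1}\wedge c_{i+2}$. If $c$ is $000$ or $111$, all three $\beta_i(c)$ are 0. Otherwise exactly one is 1.

Let $z=(z_{i,t})_{i\in[3],\,t\in\{0,1\}}$ be a Boolean array with three rows, and write $z^0=(z_{1,0},z_{2,0},z_{3,0})$.

**Proposition 4.1.**

*(a) There is exactly one $c=c(z)\in\{0,1\}^3$ such that $z_{i,\beta_i(c)}=c_i$ for all $i$.*

*(b) If the two rows other than row $i$ are fixed, then $c(z)$ is a function of a single entry of row $i$.*

*(c) Let $g(z)=\operatorname{Maj}(c(z))$. Setting $z_{i,0}=x_i$ and $z_{1,1}=z_{2,1}=z_{3,1}=y$ turns $g$ into Savický's function.*

*Proof.* (a) Let $c$ be a solution. If all $\beta_i(c)=0$, then $c=z^0$. If $\beta_i(c)=1$, then $c$ and $z^0$ agree in positions $i+1$ and $i+2$, so $\beta_i(z^0)=1$. In both cases $\beta(c)=\beta(z^0)$, and hence
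$$c_j=z_{j,\beta_j(z^0)}\qquad\text{for all }j. \tag{3}$$
Conversely, define $c$ by (3). Either $c=z^0$, or $\beta_i(z^0)=1$ for some $i$ and $c$ agrees with $z^0$ in positions $i+1$ and $i+2$. So $\beta(c)=\beta(z^0)$, and $c$ is a solution.

(b) The other two rows determine $\beta_i(z^0)$. If it is 1, then $(c_i,c_{i+1},c_{i+2})=(z_{i,1},0,1)$. If it is 0, then $z_{i,1}$ does not occur in (3).

(c) If the $x_i$ are all equal, $g$ is their common value. Otherwise $c$ is a rotation of $(y,0,1)$, and $g=y$. ∎

The function $g$ is the function $f_{6c}$ of Abbott et al. [2025], and (a) is the fixed-point property of the Lugano process.

Fix $h\ge1$ and set
$$M=2^h,\qquad q=2^{\lceil1.1h\rceil},\qquad m=q^2,\qquad b=\lceil c_0\log 6^h\rceil .$$
We use the small-bias construction of Alon et al. [1992]. Index the rows of $\Lambda$ by $a\in\{0,\dots,M-1\}$, identified with $\{0,1\}^h$, and the columns by $(\theta,\eta)\in\mathbb F_q^2$. Put
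$$\Lambda_{a,(\theta,\eta)}=\operatorname{Tr}(\theta^a\eta),$$
where $\operatorname{Tr}$ is the trace to $\mathbb F_2$ and $0^0=1$. For $y\ne0$, the average in Definition 3.1 is the probability that $\sum_a y_a\theta^a=0$. So the bias is less than $M/q\le2^{-0.1h}$.

**Definition 4.2.** A *position* is a word $\pi\in[3]^j$ with $j\le h$, and an *address* for it is a word $a\in\{0,1\}^j$. A position of length $h$ has $2b$ tables $A_{\pi,1},B_{\pi,1},\dots,A_{\pi,b},B_{\pi,b}$. A shorter position has eight variables $W_{\pi,c}$, one for each $c\in\{0,1\}^3$.

For $|\pi|=h$, let
$$F_{\pi,a}=\bigoplus_{j=1}^b(\Lambda A_{\pi,j})_a\,(\Lambda B_{\pi,j})_a .$$
For $|\pi|<h$, form the array $z_{i,t}=F_{\pi i,\,at}$ and let
$$F_{\pi,a}=g(z)\oplus W_{\pi,c(z)} .$$
Finally, $F$ is the function with empty position and empty address.

From now on $n$ denotes the number of variables of $F$, so
$$n=2b3^hm+4(3^h-1)=\Theta\bigl(h\,3^h\,2^{2.2h}\bigr). \tag{4}$$
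In particular $2^h=O(n^{0.265})$.

For $|\pi|=h$, let $\mathbf t_\pi$ be the right-linear vtree (every left child is a leaf) on the tables at $\pi$, in the order listed. For $|\pi|<h$, let
$$\mathbf t_\pi=\bigl((\mathbf t_{\pi1},(\mathbf t_{\pi2},\mathbf t_{\pi3})),\ \mathbf w_\pi\bigr),$$
where $\mathbf w_\pi$ is a right-linear vtree on the variables $W_{\pi,c}$. Let $\mathbf t$ be the vtree of the empty position.

The variables $W_{\pi,c}$ serve two purposes. They allow the eight cases of Proposition 4.1(a) to be used as primes, like the auxiliary variables of Bollig and Buttkus [2019]. They also make the subs distinct, as in Bova [2016].

### 4.2 Size and Communication Across a Cut

**Lemma 4.3.** *$F$ has a compressed SDD of size $O(n^{1.3})$ respecting $\mathbf t$.*

*Proof.* We build SDDs respecting $\mathbf t_\pi$ for every $F_{\pi,a}$ and its negation. None of these functions is constant: at length $h$ the rows of $\Lambda$ are nonzero, and at shorter positions flipping all the $W_{\pi,c}$ flips the value.

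For $|\pi|=h$, the function $F_{\pi,a}$ has a leveled OBDD of width 8, which stores the sum so far and the two parities for the current $j$. Represent each subfunction $\varphi$, with next variable $X$, by
$$\{(X,\varphi|_{X=1}),(\neg X,\varphi|_{X=0})\},$$
or by $\{(\top,\varphi)\}$ if the two restrictions coincide. At the last variable use a literal or a constant. This gives compressed SDDs of size $O(bm)$ for the function and its negation.

For $|\pi|<h$ and $c\in\{0,1\}^3$, let $\lambda_i$ be the SDD already built for the condition $F_{\pi i,\,a\beta_i(c)}=c_i$, and let $\bar\lambda_i$ be the one for its negation. The conjunction $\lambda_1\wedge\lambda_2\wedge\lambda_3$ is represented by
$$p_c=\bigl\{\bigl(\lambda_1,\{(\lambda_2,\lambda_3),(\bar\lambda_2,\bot)\}\bigr),\ (\bar\lambda_1,\bot)\bigr\}.$$
The $\lambda_i$ are nonconstant and have disjoint variables, so $p_c$ is satisfiable and compressed. By Proposition 4.1(a), every assignment satisfies exactly one $p_c$. Therefore
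$$\bigl\{(p_c,\ \operatorname{Maj}(c)\oplus W_{\pi,c}) : c\in\{0,1\}^3\bigr\}$$
is an SDD for $F_{\pi,a}$, where each sub is a literal written as a constant-size SDD on $\mathbf w_\pi$. The eight subs are distinct, and negating them gives $\neg F_{\pi,a}$.

There are $O(6^h)$ pairs $(\pi,a)$. Each contributes $O(bm)$ to the size if $|\pi|=h$, and $O(1)$ otherwise. The total is $O(6^hbm)=O(2^hn)=O(n^{1.3})$. ∎

**Lemma 4.4.** *$F$ and $\neg F$ have unambiguous OR-OBDDs of size $O(n^{1.8})$ in the left-to-right order of $\mathbf t$.*

*Proof.* We verify claims of the form $F_{\pi,a}=\sigma$. For $|\pi|=h$, use the OBDD above. For $|\pi|<h$, guess $c$, recursively verify $F_{\pi i,\,a\beta_i(c)}=c_i$ for $i=1,2,3$ in turn, and then test that $W_{\pi,c}=\sigma\oplus\operatorname{Maj}(c)$. At most one guess can succeed, so the program is unambiguous by induction. Each level uses 24 programs from the level below and $O(1)$ further nodes. The size is thus $O(24^hbm)=O(8^hn)=O(n^{1.8})$. ∎

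**Lemma 4.5.** *Suppose Bob holds the variables below a vertex $\tau$ of $\mathbf t$ and Alice holds the rest. Then Alice can learn $F$ by sending at most $h$ bits and receiving at most 8 bits in reply.*

*Proof.* For every position $\pi$ and every assignment to the variables outside $\mathbf t_\pi$, there is an address $a$ such that the restriction of $F$ is a function of $F_{\pi,a}$. This follows by induction on $|\pi|$. In passing from $\pi$ to $\pi i$, the newly fixed variables determine all the $W_{\pi,c}$ and the other two rows of $z$, so Proposition 4.1(b) applies.

Let $\pi$ be the longest position for which $\mathbf t_\pi$ contains $\tau$. Alice sends the address $a$, after which she only needs to learn $F_{\pi,a}$. If $\tau$ is the root of $\mathbf t_\pi$, Bob sends this bit. Otherwise there are two cases.

If $|\pi|<h$, Bob holds either some of the $W_{\pi,c}$ or two or three whole vtrees $\mathbf t_{\pi i}$. He sends those variables or the corresponding rows of $z$. If $|\pi|=h$, he holds either one variable or a suffix of the OBDD order. He sends that variable, or the output reached from each of the at most eight states at the start of his suffix. ∎

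These three lemmas prove parts 1 and 2 of Theorem 1.1.

## 5 Lower Bounds for Simulating SDDs

*Proof of Theorem 1.1, parts 3 and 4.* Set every $W_{\pi,c}$ to 0. This restriction preserves the read-$k$-times property and increases neither size nor congestion. It turns $F$ into $f^\Lambda$, where
$$f=g_h\circ\mathrm{IP}_b,\qquad L=b3^h,$$
and $g_h$ is the $h$-fold iterate of $g$. The $6^h$ inputs of $g_h$ are indexed by the pairs $(\pi,a)$ of length $h$.

By Proposition 4.1(c), identifying variables turns $g_h$ into the $h$-fold iterate of Savický's function. Identifying variables cannot increase decision tree complexity, so Theorems 2.5 and 2.6 give $R(f)=\Omega(3.2^h)$. Thus
$$R(f)/L=\Omega\bigl((16/15)^h/h\bigr).$$
We have $\log(16/15)>0.0931$, whereas (4) gives $(\log n)/41\le0.0924h+O(\log h)$. Hence, for all sufficiently large $h$,
$$R(f)/L\ \ge\ 2^{0.0005h}\,n^{1/41}. \tag{5}$$

For large $h$ the matrix $\Lambda$ is 1-good. Since $\log n=O(h)$, Theorem 3.8 and (5) show that every vtree protocol for $F$ has congestion at least $n^{1/41}$. This is part 3.

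For part 4, the claim is trivial if $3^k>n^{1/41}$, since every program has at least two nodes. Otherwise $3^k\le2^{0.093h}$ for large $h$. Then $2^{-0.1h}\le3^{-k}/4$ and $m\ge8k3^kh$, so $\Lambda$ is $k$-good. By Theorem 3.7 and (5), a program of size $s$ satisfies
$$3^k\log s\ \ge\ \frac{2^{0.0005h}\,n^{1/41}}{h^{O(1)}}\ \ge\ n^{1/41}$$
once $h$ exceeds a constant that does not depend on $k$. ∎

For $k$-OBDDs, part 3 gives an exponential bound even with polynomially many passes.

**Corollary 5.1.** *For every $k$, every $k$-OBDD for $F$, in any variable order, has size $2^{\Omega(n^{1/41}/k)}$.*

*Proof.* A $k$-OBDD of size $s$ gives a protocol on the right-linear vtree for its order. The token carries the name of the current node along the spine and back $k$ times, visiting leaves to read their values. The congestion is $O(k\log s)$. ∎

## 6 Discussion

The Beame–Liew simulation works at every cut of a vtree, but not at all cuts together. For $F$, any single cut of $\mathbf t$ needs only $O(\log n)$ bits. Separating Alice's tables from Bob's cuts only $O(L)$ edges, yet it requires $L^{1+\Omega(1)}$ bits. A polynomial gap between unambiguous and randomized communication thus becomes an exponential gap in representation size.

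We have not optimized the exponent $1/41$. A gadget with a larger gap between its number of rows and the randomized query complexity of its iterates would improve it. Can a function with polynomial-size SDDs require read-twice programs of size $2^{n^{1-o(1)}}$?

Some limit on $k$ is necessary for our example. Evaluating all six entries of each array recursively gives a polynomial-size deterministic program for $F$ that reads each variable at most $2^h=O(n^{0.265})$ times. We do not know where, between logarithmically and polynomially many reads, $F$ becomes easy.

Finally, Proposition 3.4 uses the syntactic restriction, because it concatenates paths that may be inconsistent. Whether SDDs can be exponentially more concise than deterministic programs that are only required to run in linear time is not settled by our argument.
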